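\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{oracle}{Oracle}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Variance Threshold for $Q$-learning with Function Approximation via a Censored Error Checking Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online reinforcement learning with a linear optimal $Q$-function and a suboptimality gap is easy in deterministic systems and exponentially hard in stochastic ones. This paper determines where the change occurs. Let $d$ be the dimension, $H$ the horizon, $\gamma$ the gap, and $\sigma^2$ the variance that random transitions cause in the return of an optimal policy. We show that the problem is governed by the ratio $\kappa=\sigma\sqrt{dH}/\gamma$. With unrestricted finite action sets, $\gamma=O(1/H)$ and $\kappa\le\min\{d,H\}$, the sample complexity is $\exp(\widetilde\Theta(\kappa))$ up to polynomial factors. If $d$, $H$ and $1/\gamma$ are also polynomially related, it is polynomial \emph{if and only if} $\sigma^2=O(\gamma^2\log d/(dH))$.

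Throughout the tractable range, our algorithm runs in polynomial time and has logarithmic regret, even with adversarial initial states. It extends to general function classes and to approximate realizability. Its main ingredient is an error checking oracle that remains valid when the observed returns suffer from selection bias.
\end{abstract}

\section{Introduction}
A $Q$-learning agent with a large state space represents the optimal $Q$-function within a restricted class. The basic requirement on that class is \emph{realizability}: it should contain $Q^*$. Much of the theory of reinforcement learning tries to establish what else efficient exploration requires.

For linear classes with a suboptimality gap, the two extremes are understood. Deterministic systems can be learned from polynomially many episodes~\cite{wen,agnostic}. General stochastic systems can require exponentially many~\cite{wwk}.

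Du, Luo, Wang and Zhang~\cite{dmq} gave the first positive result between these extremes. Their algorithm explores with a Distribution Shift Error Checking (DSEC) oracle and is efficient under a low variance condition. That condition permits little randomness. As we show in Section~\ref{sec:pre}, it forces a deterministic policy to visit only a bounded number of states per level at which the choice of action matters. It therefore excludes a deterministic system observed through harmless continuous noise. This leaves the underlying question open.
\begin{center}
\emph{How much randomness can $Q$-learning with function approximation tolerate?}
\end{center}

\paragraph{Our Contributions}
We measure randomness by the variance $\sigma^2$ that transitions cause in the optimal return. Randomness that does not affect the optimal value is free, and so is reward noise. Normalize the total reward to $[0,1]$ and put
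\[
\kappa=\frac{\sigma\sqrt{dH}}{\gamma}.
\]
\begin{thm}[Main Theorem (informal)]
Consider MDPs with a linear $Q^*$, gap $\gamma\le 1/(15H)$, and arbitrary finite action sets.
\begin{enumerate}
\item For $\kappa\le\min\{d,H\}$, the minimax sample complexity lies between $\exp(\Omega(\kappa))$ and $\exp(O(\kappa\sqrt{\log(d/\gamma)}))$, up to polynomial factors.
\item If $d,H,1/\gamma$ are polynomially related, polynomially many episodes suffice if and only if $\kappa=O(\sqrt{\log d})$. In that case a polynomial-time algorithm has expected regret $\poly(d)\log T$.
\end{enumerate}
\end{thm}
The upper bounds hold for every gap and do not depend on the number of actions. The lower bound, like those of~\cite{was,wwk}, uses large action sets.

Du et al.\ also ask about logarithmic regret, general function classes and approximation error. With our measure of variance in place of theirs, one algorithm handles all three (Theorem~\ref{thm:general}).

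The algorithm plays an action of uncertain value whenever one exists. We call this a \emph{probe}. After the last probe of an episode it acts optimally, so the remaining return is a natural label for that probe. These labels are biased, because whether a probe is the last one depends on the same transitions as the return. If a probe is last with probability $p$, its label can have bias $\sigma\sqrt{(1-p)/p}$. The learner does not know $p$ and may never see the state again.

Two ideas control this bias. First, an online filter gives each probe a weight before its outcome is known. For any tolerance $\rho$, the weighted labels have bias $O(\rho)$ against a whole family of tests at once. The price is a factor $(1+3\sigma^2/\rho^2)^H$ in the amount of exploration. Second, we take the tests to be squares of polynomials of degree $k$. Ordinary linear extrapolation amplifies bias by $\sqrt d$. These tests reduce the factor to $\sqrt{d/k}$ at a price of $(d/\gamma)^{O(k)}$. We can then take $\rho\asymp\gamma\sqrt{k/d}$, and the total cost is
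\[
\exp\big(O(k\log(d/\gamma)+\kappa^2/k)\big).
\]
Optimizing $k$ gives the upper bound. The hard instances make the learner face the same two costs.

\subsection{Organization}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} sets up the model. Sections~\ref{sec:oracle} and~\ref{sec:algo} give the oracle and the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} lists what remains open. The appendices contain the proofs.

\section{Related Work}\label{sec:rel}
Wen and Van Roy~\cite{wen} solved the linear $Q^*$ problem with deterministic transitions and rewards. Du, Lee, Mahajan and Wang~\cite{agnostic} used a gap to allow reward noise and approximation error, still with deterministic transitions. Without a gap, the problem is exponentially hard even with a generative model~\cite{was}. With a gap, it is tractable given a generative model~\cite{good} or the ability to revisit states~\cite{revisit}. We assume neither.

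The closest work besides~\cite{dmq} is that of Wang, Wang and Kakade~\cite{wwk}. They prove the exponential online lower bound, and give positive results under the low variance condition or hypercontractivity. Our hard instance modifies their leaking complete graph. In their instance $\sigma$ is of the same order as $\gamma$. In ours the leak is slow and almost preserves the optimal value, so hardness begins at a value of $\sigma$ that is smaller by a factor of nearly $\sqrt{dH}$.

Stronger representation assumptions allow arbitrary variance. Logarithmic regret is known for linear MDPs with a gap~\cite{he}, and linear Bellman completeness now has a polynomial-time algorithm~\cite{fan}. In tabular MDPs, the variance of the optimal value refines bounds that are already polynomial~\cite{zanette}. Here it decides whether a polynomial bound exists.

Several of our tools have precedents. Exploring until a prediction is certified is the principle of KWIK learning~\cite{kwik}. Learning only from trajectory suffixes that are already well explored appears, for deterministic transitions, in~\cite{agnostic,frozen}. Our filter is in the spirit of specialist experts~\cite{specialists} and online multicalibration~\cite{multivalid}. Its matrix form uses the trace exponential method of~\cite{aw,ak}. The $\sqrt d$ amplification of bias was studied in~\cite{good,lsw}. Trading this factor against size by tensor powers is an idea from convex geometry~\cite{barvinok}.

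\section{Preliminaries}\label{sec:pre}
\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$. Vector norms are Euclidean and logarithms are natural. For symmetric matrices, $\pm A\preceq B$ means $-B\preceq A\preceq B$.

\paragraph{Markov Decision Processes (MDPs)}
The states are partitioned into possibly infinite levels $\cS_1,\dots,\cS_H$, and the action set $\cA$ has size $K$. Given $(s_h,a_h)$, the reward $r_h$ and the next state are drawn independently. The mean reward is $\bar r(s_h,a_h)$. As in~\cite{dmq}, rewards are nonnegative and sum to at most $1$ along any trajectory. We write $Q^*,V^*$ for the optimal value functions. A policy is \emph{optimal} if it maximizes $Q^*(s,\cdot)$ at every state.

\begin{asmp}[Gap]\label{a:gap}
For some $\gamma\in(0,1]$ and all $(s,a)$, the difference $V^*(s)-Q^*(s,a)$ is either $0$ or at least $\gamma$.
\end{asmp}
\begin{asmp}[Variance]\label{a:var}
For all $h$, all $(s,a)\in\cS_h\times\cA$ and every deterministic optimal policy $\pi$ used after level $h$,
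\[
\operatorname{Var}\Big[\sum_{j=h}^H\bar r(s_j,a_j)\ \Big|\ s_h=s,\ a_h=a,\ \pi\Big]\le\sigma^2 .
\]
\end{asmp}
This always holds with $\sigma=1/2$, so we take $\sigma\le1/2$. The left side equals the expected sum of the one-step variances $\operatorname{Var}[V^*(s_{j+1})\mid s_j,a_j]$. It vanishes for deterministic transitions, and more generally whenever all possible successors of a pair have the same optimal value.

For comparison, the condition of~\cite{dmq} is that $\E\Delta^2\le C(\E\Delta)^2$ for every level $h$ and deterministic $\pi$. Here $\Delta=V^*(s_h)-V^\pi(s_h)$ and $s_h$ is drawn by running $\pi$. Let $E\subseteq\cS_h$ be any set of states that each have a suboptimal action, and suppose a deterministic policy reaches $E$ with probability $p>0$. From level $h$ on, change the policy to err exactly on $E$. Then $\Delta$ is supported on $E$, and Cauchy--Schwarz gives
\[
(\E\Delta)^2\le p\,\E\Delta^2\le pC(\E\Delta)^2.
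\]
Thus $p\ge1/C$, and the policy visits at most $C$ such states at level $h$. Assumption~\ref{a:var} imposes no such restriction. Conversely, a small MDP can have small $C$ and large $\sigma$, so the two conditions are incomparable.

\paragraph{Function Approximation}
The learner knows $\gamma$, $\sigma$ and a class $\cQ$ of real functions of $x=(s,a)$. Our main case is $\cQ=\{x\mapsto\ip{\theta}{\phi(x)}:\|\theta\|\le1\}$ for a known map $\phi$ into $\R^d$, with $d\ge2$. The state features and action-dependent coefficients of~\cite{dmq} fit this form with dimension $dK$, after rescaling.
\begin{asmp}[Linear $Q^*$]\label{a:lin}
All features satisfy $\|\phi(x)\|\le1$. For each $h$ there is $\theta_h$ with $\|\theta_h\|\le1$ and $Q^*(x)=\ip{\theta_h}{\phi(x)}$ on $\cS_h\times\cA$.
\end{asmp}

\paragraph{Performance Measures}
An episode is a \emph{mistake} if it contains a suboptimal action. Our upper bounds count mistakes over an infinite sequence of episodes, whose initial states may be chosen adversarially. The loss $V^*(s_1)-V^\pi(s_1)$ of a deterministic policy is at most its probability of a mistake. So a bound of $N$ mistakes with probability $1-\delta$ gives
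\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T\big(V^*(s_1^t)-V^{\pi_t}(s_1^t)\big)\le N+\delta T .
\end{equation}
For a fixed initial state, take $\delta=\epsilon/8$ and $T=\lceil8N/\epsilon\rceil$. By Markov's inequality, a uniformly chosen $\pi_t$ is then $\epsilon$-optimal with probability at least $3/4$.

Let $n(d,H,\gamma,\sigma)$ be the least $T\ge1$ for which some algorithm finds a $(\gamma/2)$-optimal policy from $T$ episodes with probability at least $3/4$. It must do so in every MDP that has a fixed initial state and satisfies Assumptions~\ref{a:gap}--\ref{a:lin}.

\section{Censored Error Checking Oracle}\label{sec:oracle}
The DSEC oracle asks whether two functions that are close in mean square on old data can differ on new data. Our oracle asks a similar question about a single new point. It has a stronger notion of agreement on the old data, and those data are weighted.

Fix a tolerance $\rho\in(0,\gamma/8]$, a failure probability $\delta\in(0,1/2]$, and a \emph{test map} $\Psi$. This map assigns to each $x$ a symmetric $D\times D$ matrix with $0\preceq\Psi(x)\preceq I$. Each vector $c$ then defines a nonnegative test function $c^\top\Psi(x)c$. Put $\Lambda=\log(2HD/\delta)$.

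For a weighted data set $\cD=\{(x_i,z_i,y_i)\}$ with $z_i\in(0,1]$, define
\begin{equation}\label{eq:conf}
\cC(\cD)=\Big\{f\in\cQ:\ \pm\sum_i z_i\big(y_i-f(x_i)\big)\Psi(x_i)\preceq 9\rho\sum_i z_i\Psi(x_i)+\frac{5\Lambda}{\rho}I\Big\}.
\end{equation}
In words, $f$ must have average residual $O(\rho)$ under every test that has received enough weight.

\begin{oracle}[Censored Error Checking Oracle $(\cD,x)$]\label{o:cec}
The oracle deterministically returns either $\mathrm{True}$ or a number $\widehat Q(x)$.
\begin{itemize}
\item It may return $\mathrm{True}$ only if $f(x)-g(x)\ge\gamma/4$ for some $f,g\in\cC(\cD)$.
\item It may return $\widehat Q(x)$ only if $|\widehat Q(x)-f(x)|\le\gamma/4$ for all $f\in\cC(\cD)$.
\end{itemize}
\end{oracle}
To implement it, compute the maximum and minimum of $f(x)$ over $\cC(\cD)$ to accuracy $\gamma/16$. Return $\mathrm{True}$ if the two estimates differ by at least $3\gamma/8$, and their midpoint otherwise. If $\cC(\cD)$ is empty, return $0$.

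\section{Last-Probe $Q$-learning}\label{sec:algo}
Algorithm~\ref{alg} keeps a data set $\cD_h$, a symmetric matrix $\Theta_h$ and a scalar $W_h$ for each level. A probe is \emph{complete}, written $J=1$, if it is the last probe of its episode. Otherwise it is \emph{censored}, written $J=0$. Only complete probes supply labels.

\begin{algorithm}[ht]
\caption{Last-Probe $Q$-learning}\label{alg}
\begin{algorithmic}[1]
\State Set $\cD_h=\emptyset$, $\Theta_h=0$ and $W_h=1$ for all $h\in[H]$.
\For{each episode}
 \For{$h=1,\dots,H$}
  \State Call Oracle~\ref{o:cec} on $(\cD_h,(s_h,a))$ for every $a\in\cA$.
  \If{some call returns $\mathrm{True}$} play the first such action. This is a probe.
  \Else{} play the first maximizer of $\widehat Q(s_h,\cdot)$.
  \EndIf
 \EndFor
 \For{each level $h$ with a probe $x=(s_h,a_h)$}
  \State $z\gets W_h/\big(W_h+\tr(e^{\Theta_h}\Psi(x))\big)$.
  \If{the probe is complete} add $(x,z,\sum_{j\ge h}r_j)$ to $\cD_h$ and set $\alpha\gets-\rho^2/2$.
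  \Else{} set $\alpha\gets\sigma^2/2$.
  \EndIf
  \State $\Theta_h\gets\Theta_h+\log(I+z\alpha\Psi(x))$ and $W_h\gets W_h\,(1-(1-z)\alpha)$.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The pair $(\Theta_h,W_h)$ is the filter. The matrix $\Theta_h$ grows in the directions of tests whose probes are often censored, which lowers the weight of similar probes. The scalar $W_h$ grows when complete probes receive low weight, which prevents the filter from discarding too much. Although $z$ is computed after the episode, it depends only on $x$ and on earlier episodes.

\section{The Variance Threshold for Linear Function Approximation}\label{sec:main}
For the linear class, choose an integer $k\in[d]$ and set
\begin{equation}\label{eq:params}
\psi(x)=2^{-k/2}(1,\phi(x))^{\otimes k},\qquad \Psi(x)=\psi(x)\psi(x)^\top,\qquad \rho=\frac{\gamma}{720}\sqrt{\frac kd}.
\end{equation}
Here $D=(d+1)^k$ and $\|\psi(x)\|\le1$. The constraints in~\eqref{eq:conf} are linear matrix inequalities in $\theta$, so each oracle call consists of two semidefinite programs. Running times count real arithmetic operations and eigendecompositions.

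\begin{thm}[Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{a:gap}--\ref{a:lin}. With probability at least $1-\delta$, Algorithm~\ref{alg} with parameters~\eqref{eq:params} makes at most
\[
N=H\log\frac{2H}{\delta}\cdot\Big(\frac{2d}{\gamma}\Big)^{Ck}\Big(1+\frac{Cd\sigma^2}{k\gamma^2}\Big)^{H}
\]
mistakes in total, and takes time $\poly((d+1)^k,K,H,\log(1/\gamma))$ per episode. If $\kappa\le d$, a suitable $k$ gives
\[
N\le\poly(d,H,1/\gamma)\,\log(1/\delta)\,\exp\Big(O\big(\kappa\sqrt{\log(2d/\gamma)}\big)\Big).
\]
\end{thm}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $d,H\ge2$ and $\gamma\le1/(15H)$. Then
\[
n(d,H,\gamma,\sigma)\ge\frac1{16H}\exp\Big(\frac{\min\{\kappa,d/6,H\}}{48}\Big).
\]
Moreover, if an integer $j\ge1$ satisfies $\kappa^2\ge576j^3\log d$, $d\ge288j^2$ and $H\ge2j\log d$, then
\[
n(d,H,\gamma,\sigma)\ge\frac{(d/8)^{j/2}}{8H}.
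\]
\end{thm}
Every reward in the hard instances is at most $10\gamma$. If individual rewards are rescaled to $[0,1]$, the gap is therefore a constant. The ratio $\kappa$ is unchanged by rescaling.

\begin{cor}[Sharp Threshold]\label{cor}
Let $d\to\infty$ with $d^{c_1}\le H\le d^{c_2}$ and $d^{-c_3}\le\gamma\le1/(15H)$, for fixed positive $c_1,c_2,c_3$. Then $n(d,H,\gamma,\sigma)$ is bounded by a polynomial in $d$ if and only if
\[
\sigma^2=O\Big(\frac{\gamma^2\log d}{dH}\Big).
\]
In that case Algorithm~\ref{alg} with $k=1$ and $\delta=1/T$ has expected regret $\poly(d)\log T$ over $T\ge2$ episodes, and takes time $\poly(d,K)$ per episode.
\end{cor}

The algorithm also applies beyond linear classes. Let $\dim(\cQ;\epsilon_1,\epsilon_2)$ be the greatest length of a sequence $x_1,x_2,\dots$ such that, for each $i$, some $f,g\in\cQ$ satisfy
\[
|f(x_i)-g(x_i)|\ge\epsilon_2\qquad\text{and}\qquad |f(x_j)-g(x_j)|\le\epsilon_1\ \text{ for all }j<i.
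\]
This is a two-scale, sup-norm version of the eluder dimension~\cite{eluder}.

\begin{thm}[General Classes and Approximation Error]\label{thm:general}
Let $\cQ$ be finite and $0<\rho\le\gamma/8$. Suppose Assumptions~\ref{a:gap} and~\ref{a:var} hold, and that at each level $Q^*$ is uniformly within $\rho$ of a member of $\cQ$. With a suitable test map and probability at least $1-\delta$, Algorithm~\ref{alg} makes at most
\[
\frac{40H\big(1+\dim(\cQ;20\rho,\gamma/4)\big)\log(2H|\cQ|^2/\delta)}{\rho^2}\Big(1+\frac{3\sigma^2}{\rho^2}\Big)^H
\]
mistakes.
\end{thm}
An infinite class can be replaced by a sup-norm cover. Suppose $\cQ$ has eluder dimension $d_E\ge1$ at scale $\gamma/8$, and take $\rho=\gamma/(160\sqrt{d_E})$. The dimension in the theorem is then at most $d_E$, since each of the first $d_E+1$ terms of a longer sequence would be $(\gamma/8)$-independent of its predecessors. So the bound is polynomial whenever $\sigma=O(\gamma/\sqrt{d_EH})$.

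The upper bounds follow from three facts. The bias of a probe is charged to the event that it is censored (Lemma~\ref{lem:censor}). The filter keeps this charge small under every test, while losing only about $3\sigma^2/\rho^2$ units of weight per censored probe (Lemma~\ref{lem:filter}). The oracle can accumulate only a bounded amount of weight at each level (Lemmas~\ref{lem:linear} and~\ref{lem:finite}). Since every censored probe is followed by a complete one, these facts give a recursion over the levels.

For the lower bound, the learner must either guess one of many nearly orthogonal actions or survive a small leak for $H$ steps. With inner products at most $\eta$ and leak probability $q$, these take $e^{\Omega(d\eta^2)}$ and $e^{\Omega(qH)}$ attempts. The variance is only $O(q\eta^2\gamma^2)$, so both exponents can be made of order $\kappa$.

\section{Discussion}\label{sec:dis}
The variance of the optimal return locates the boundary between tractable and intractable instances of the linear $Q^*$ problem with a gap. Three questions remain.

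\paragraph{Few Actions}
Our hard instances have at least as many actions as the sample bound they prove. An algorithm that is allowed $\poly(K)$ episodes might tolerate more variance. We do not determine the threshold in that model.

\paragraph{Large Gaps}
When $\gamma\gg1/H$, the bound on the total reward limits the expected number of suboptimal actions in an episode to $1/\gamma$. Theorem~\ref{thm:upper} still holds, but it may be possible to replace $H$ by $1/\gamma$ in $\kappa$.

\paragraph{The Exact Exponent}
The threshold is determined up to constants. Above it, our upper and lower exponents differ by a factor of at most $O(\sqrt{\log(d/\gamma)})$ in the range $\kappa\le\min\{d,H\}$.

\appendix
\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:general}}
We use two standard inequalities. The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$. Ville's inequality states that a nonnegative supermartingale starting at $a$ ever reaches $b$ with probability at most $a/b$. The \emph{weight} of a data set is $\sum_iz_i$.

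\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:linear}, every $\cD_h$ has weight at most $\Lambda(2d/\gamma)^{O(k)}$. Also $\Lambda=\log(2H/\delta)+k\log(d+1)$ and $\sigma^2/\rho^2=720^2d\sigma^2/(k\gamma^2)$. Lemma~\ref{lem:main} now gives the first bound.

Its last factor is at most $e^{C\kappa^2/k}$. Put $L=\log(2d/\gamma)>1$ and $k=\max\{1,\lceil\kappa/\sqrt L\rceil\}$, which is at most $d$ when $\kappa\le d$. Then $kL+\kappa^2/k\le L+2\kappa\sqrt L$, which gives the second bound.

On the event of Lemma~\ref{lem:main}, the confidence set at level $h$ contains every $\theta$ in the unit ball with $\|\theta-\theta_h\|\le\rho$. So it contains the ball of radius $\rho/2$ around $(1-\rho/2)\theta_h$. Its constraints are described by $d+2$ running sums of $D\times D$ matrices, and an eigendecomposition supplies a separating hyperplane. The ellipsoid method therefore implements the oracle in the stated time.
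\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use the test map of Lemma~\ref{lem:finite}, for which $D=|\cQ|^2$, and substitute its weight bound into Lemma~\ref{lem:main}.
\end{proof}

\begin{lem}[Censored Returns]\label{lem:censor}
Suppose Assumption~\ref{a:var} holds. Consider an episode in which the action and the decision to probe are fixed functions of the state, and every action that is not a probe is optimal. Condition on the history up to a probe $x$ at level $h$. Let $J$ indicate that it is complete, and put $X=J\big(\sum_{j\ge h}r_j-Q^*(x)\big)$. Then for every $w\in\R$,
\[
\E\exp\big(wX-5w^2J-\sigma^2(1-J)\big)\le1 .
\]
\end{lem}
\begin{proof}
Let $\pi$ agree with the learner wherever it does not probe, and take an optimal action elsewhere. Then $\pi$ is optimal. Couple the learner's continuation from $x$ with that of $\pi$ so that they agree until the next state at which the learner probes. The indicator $J$ is a function of the states visited by $\pi$, and the two trajectories coincide when $J=1$.

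Let $R$ be the sum of the mean rewards from level $h$ on along the trajectory of $\pi$. Then $\E R=Q^*(x)$ and $\operatorname{Var}R\le\sigma^2$. Reward noise has mean zero given all states and actions. Hence, with $p=\E J$,
\[
|\E X|=|\E[J(R-\E R)]|=|\operatorname{Cov}(J,R)|\le\sigma\sqrt{p(1-p)} .
\]
Let $Z$ be the exponent in the statement. Since $|X|\le J$, we have $Z\le0$ when $|w|\ge1/5$. Otherwise $|Z|\le2|w|$ when $J=1$, and $Z=-\sigma^2$ when $J=0$. By the AM--GM inequality and $\sigma\le1/2$,
\[
\E Z\le-\tfrac92w^2p-\tfrac12\sigma^2(1-p),\qquad \E Z^2\le4w^2p+\tfrac14\sigma^2(1-p).
\]
The claim follows because $e^Z\le1+Z+Z^2$ for $|Z|\le1$.
\end{proof}

\begin{lem}[Filter]\label{lem:filter}
Fix a level, and index its probes up to any time by $i$. Put $\Psi_i=\Psi(x_i)$, $G=\sum_iz_iJ_i\Psi_i$ and $U=\sum_iz_i(1-J_i)\Psi_i$. Then, deterministically,
\begin{align}
\sigma^2U&\preceq3\rho^2G+4\Lambda I,\label{eq:f1}\\
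\rho^2\sum_i(1-z_i)J_i&\le3\sigma^2\sum_i(1-J_i)+4\Lambda.\label{eq:f2}
\end{align}
\end{lem}
\begin{proof}
By Golden--Thompson, an update increases $\tr e^\Theta+W$ by at most
\[
\alpha\big(z\tr(e^\Theta\Psi(x))-(1-z)W\big).
\]
This is zero by the choice of $z$. Both terms of the potential stay positive, so each is at most $D+1\le e^\Lambda$. Thus $\Theta\preceq\Lambda I$ and $\log W\le\Lambda$.

We have $\log(1+v)\ge v/2$ on $[0,1/2]$ and $\log(1+v)\ge3v/2$ on $[-1/2,0]$. Applying these bounds to each update, eigenvalue by eigenvalue in the case of $\Theta$, gives
\[
\Theta\succeq\frac{\sigma^2}4U-\frac{3\rho^2}4G,\qquad
\log W\ge\frac{\rho^2}4\sum_i(1-z_i)J_i-\frac{3\sigma^2}4\sum_i(1-J_i).
\]
Combining the upper and lower bounds proves the lemma.
\end{proof}

\begin{lem}[Correctness and Number of Mistakes]\label{lem:main}
Suppose Assumptions~\ref{a:gap} and~\ref{a:var} hold. Let $\cQ_h^*$ be the set of $f\in\cQ$ with $|f-Q^*|\le\rho$ on $\cS_h\times\cA$, and suppose each $\cQ_h^*$ is nonempty. Suppose the weight of each $\cD_h$ never exceeds $B$. Then with probability at least $1-\delta$, we have $\cQ_h^*\subseteq\cC(\cD_h)$ for all $h$ at all times, and the number of mistakes is at most
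\[
H\Big(B+\frac{4\Lambda}{\rho^2}\Big)\Big(1+\frac{3\sigma^2}{\rho^2}\Big)^H .
\]
\end{lem}
\begin{proof}
Call an episode \emph{sound} if all the inclusions hold at its start. In a sound episode, each number returned by the oracle is within $\gamma/4+\rho<\gamma/2$ of $Q^*$. By the gap assumption, every action that is not a probe is then optimal, and Lemma~\ref{lem:censor} applies.

\emph{Concentration.} Fix $h$ and $w\in\{\rho,-\rho\}$. For a probe $i$ at level $h$, let $X_i$ be as in Lemma~\ref{lem:censor} and put $Z_i=wX_i-5\rho^2J_i-\sigma^2(1-J_i)$. Let $Y_t$ be the sum of $z_iZ_i\Psi_i$ over the probes at level $h$ in the sound episodes among the first $t$.

The matrix $z_i\Psi_i$ is determined when the probe is made. Each of its eigenvalues $\mu$ lies in $[0,1]$, so Jensen's inequality gives $\E e^{\mu Z_i}\le(\E e^{Z_i})^\mu\le1$. Hence $\E e^{z_iZ_i\Psi_i}\preceq I$, conditionally on the history up to the probe. By Golden--Thompson, $\tr e^{Y_t}$ is a nonnegative supermartingale starting at $D$. Ville's inequality and a union bound show that, with probability at least $1-\delta$, we have $Y_t\preceq\Lambda I$ for all $t$, all $h$ and both signs. Assume this event.

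\emph{Soundness.} The first episode is sound. If the first $t$ episodes are sound, then at each level~\eqref{eq:f1} gives
\[
\pm\rho\sum_iz_iX_i\Psi_i\preceq5\rho^2G+\sigma^2U+\Lambda I\preceq8\rho^2G+5\Lambda I .
\]
Divide by $\rho$. Replacing $Q^*$ by any $f\in\cQ^*_h$ changes the sum by a matrix between $-\rho G$ and $\rho G$. So $f$ satisfies~\eqref{eq:conf}, and episode $t+1$ is sound. By induction all episodes are sound, and every mistake contains a probe.

\emph{Counting.} Stop after any finite number of episodes. Let $N_h$ count the episodes whose last probe is at level $h$ or later, so that $N_{H+1}=0$. Level $h$ has at most $N_{h+1}$ censored probes. By~\eqref{eq:f2}, its number of complete probes is
\[
N_h-N_{h+1}=\sum_iz_iJ_i+\sum_i(1-z_i)J_i\le B+\frac{4\Lambda}{\rho^2}+\frac{3\sigma^2}{\rho^2}N_{h+1}.
\]
Unrolling this recursion bounds $N_1$, the number of episodes with a probe, as claimed.
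\end{proof}

It remains to bound the weights. Subtracting the constraints in~\eqref{eq:conf} shows that all $f,g\in\cC(\cD)$ satisfy
\begin{equation}\label{eq:pair}
\pm\sum_iz_i\big(f(x_i)-g(x_i)\big)\Psi(x_i)\preceq18\rho\sum_iz_i\Psi(x_i)+\frac{10\Lambda}\rho I .
\end{equation}

\begin{lem}[Weight Bound for the Linear Class]\label{lem:linear}
Use the parameters~\eqref{eq:params} and put $b=36\rho=(\gamma/20)\sqrt{k/d}$. The weight of each $\cD_h$ never exceeds $4\cdot32^k\Lambda/(\rho^2b^{4k})$.
\end{lem}
\begin{proof}
Let $M$ be the current weight and put $M_0=8^k\Lambda/(\rho^2b^{2k})$.

\emph{A moment bound.} Let $u$ be the difference of two parameters in the current confidence set, so $\|u\|\le2$. Write $t_i=\ip{u}{\phi(x_i)}$ and define
\[
c_\pm=2^{k/2}(0,u)^{\otimes(k-1)}\otimes(\pm b,u).
\]
Then $\ip{c_\pm}{\psi(x_i)}=t_i^{k-1}(t_i\pm b)$ and $\|c_\pm\|^2\le2\cdot8^k$. Evaluate~\eqref{eq:pair} with the plus sign at $c_+$ and with the minus sign at $c_-$, and add the results:
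\[
4b\sum_iz_it_i^{2k}\le36\rho\sum_iz_i\big(t_i^{2k}+b^2t_i^{2k-2}\big)+\frac{40\cdot8^k\Lambda}{\rho}.
\]
Divide by $b=36\rho$ and use $b^2t^{2k-2}\le t^{2k}+b^{2k}$. This yields
\begin{equation}\label{eq:moment}
\sum_iz_it_i^{2k}\le b^{2k}M+8^k\Lambda/\rho^2=b^{2k}(M+M_0).
\end{equation}

\emph{A determinant bound.} The vectors $\chi(x)=\phi(x)^{\otimes k}$ have norm at most $1$. They lie in the space of symmetric tensors, whose dimension is $D_k=\binom{d+k-1}{k}\le(2ed/k)^k$. By the choice of $b$,
\begin{equation}\label{eq:ratio}
M_0\ge\Big(\frac{\gamma}{4b}\Big)^{2k}=\Big(\frac{25d}k\Big)^k\ge4D_k .
\end{equation}
On this space put $\Gamma=\lambda I+\sum_iz_i\chi(x_i)\chi(x_i)^\top$, where $\lambda=M_0(b/2)^{2k}$.

Suppose $(x,z,y)$ is about to be added. The oracle returned $\mathrm{True}$ at $x$, so some $u$ as above has $\ip{u}{\phi(x)}\ge\gamma/4$. By~\eqref{eq:moment}, the tensor $v=u^{\otimes k}$ satisfies $v^\top\Gamma v\le b^{2k}(M+2M_0)$. Cauchy--Schwarz and~\eqref{eq:ratio} give
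\[
\chi(x)^\top\Gamma^{-1}\chi(x)\ge\frac{\ip{v}{\chi(x)}^2}{v^\top\Gamma v}\ge\frac{4D_k}{M+2M_0}.
\]
The last quantity is at most $1/2$, again by~\eqref{eq:ratio}. So the addition increases $\log\det\Gamma$ by at least
\[
\log\Big(1+\frac{4D_kz}{M+2M_0}\Big)\ge\frac{2D_kz}{M+2M_0}\ge2D_k\log\frac{M+z+2M_0}{M+2M_0}.
\]
These lower bounds telescope. Since $\Gamma\preceq(M+2M_0)I$, at every time we have
\[
\Big(\frac{M+2M_0}{2M_0}\Big)^{2D_k}\le\frac{\det\Gamma}{\lambda^{D_k}}\le\Big(\frac{M+2M_0}{\lambda}\Big)^{D_k}.
\]
Therefore $M\le4M_0^2/\lambda=4\cdot32^k\Lambda/(\rho^2b^{4k})$.
\end{proof}

\begin{lem}[Weight Bound for a Finite Class]\label{lem:finite}
Let $\Psi(x)$ be the diagonal matrix indexed by $(f,g)\in\cQ^2$ with entries $\mathbf 1\{f(x)-g(x)>20\rho\}$. The weight of each $\cD_h$ never exceeds $40\Lambda\rho^{-2}\dim(\cQ;20\rho,\gamma/4)$.
\end{lem}
\begin{proof}
Put $m=5\Lambda/\rho^2\ge1$. For $f,g\in\cC(\cD)$, the $(f,g)$ diagonal entry of~\eqref{eq:pair} shows that the points with $f-g>20\rho$ have weight at most $m$. The same holds with $f$ and $g$ exchanged.

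List the points of $\cD_h$ in order of arrival. Each $x_i$ has witnesses $f_i,g_i$ with $f_i(x_i)-g_i(x_i)\ge\gamma/4$, both in the confidence set of the preceding points. So the set
\[
E_i=\{j<i:|f_i(x_j)-g_i(x_j)|>20\rho\}
\]
has weight at most $2m$. Mark each index $i$ independently with probability $z_i/(4m)$, and keep a marked index if no member of $E_i$ is marked. Index $i$ is kept with probability at least $z_i/(8m)$. The kept points always form a sequence of the kind that defines the dimension. Taking expectations gives $\sum_iz_i\le8m\dim(\cQ;20\rho,\gamma/4)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:hard} to two families of vectors.

For the first bound, let $\kappa_0=\min\{\kappa,d/6,H\}$, $\eta^2=\kappa_0/(6d)$ and $q=\kappa_0/(12H)$. Then $\eta\le1/6$, $q\le1/2$ and $72q\eta^2\gamma^2\le\sigma^2$. Two independent normalized sign vectors in $\R^{d-1}$ have absolute inner product above $\eta$ with probability at most $2e^{-(d-1)\eta^2/2}$. A union bound gives a suitable family of size
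\[
K=\lfloor e^{(d-1)\eta^2/4}\rfloor\ge\tfrac12e^{\kappa_0/48}.
\]
Also $q(H-1)\ge\kappa_0/24$, and the first bound follows.

For the second bound we use polynomial graphs, as in~\cite{devore}. By Bertrand's postulate there is a prime $p$ with $d/8\le p^2\le d-1$. In particular $p\ge6j$. To each polynomial of degree at most $j$ over $\mathbb F_p$, assign the indicator vector of its graph in $\mathbb F_p^2$, divided by $\sqrt p$. Distinct graphs share at most $j$ points. This gives $K=p^{j+1}\ge(d/8)^{j/2}$ unit vectors with $\eta=j/p\le1/6$. Take $q=j\log d/H\le1/2$. Then $e^{q(H-1)}\ge d^{j/2}$ and
\[
72q\eta^2\gamma^2\le\frac{576j^3\gamma^2\log d}{dH}\le\sigma^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The stated condition is $\kappa^2=O(\log d)$. If it holds, Theorem~\ref{thm:upper} with $k=1$ gives $N\le\poly(d)\log(1/\delta)\,e^{C\kappa^2}=\poly(d)\log(1/\delta)$. The regret and sample bounds follow from~\eqref{eq:regret} and the conversion after it.

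If it fails, then for every fixed $j$ the conditions in the second part of Theorem~\ref{thm:lower} hold for infinitely many $d$. For these $d$ we have $n\ge(d/8)^{j/2}/(8d^{c_2})$. As $j$ is arbitrary, $n$ has no polynomial bound.
\end{proof}

\begin{lem}[Slowly Leaking Graph]\label{lem:hard}
Let $v_1,\dots,v_K\in\R^{d-1}$ be unit vectors with $|\ip{v_a}{v_b}|\le\eta\le1/6$ for $a\ne b$. Let $0\le q\le1/2$, $\gamma\le1/(15H)$ and $72q\eta^2\gamma^2\le\sigma^2$. Then
\[
n(d,H,\gamma,\sigma)\ge\tfrac18\min\big\{K/H,\ e^{q(H-1)}\big\}.
\]
\end{lem}
\begin{proof}
\emph{Construction.} The actions are $[K]$. Level $h$ has a safe state $o_h$ and live states $(h,b,\lambda)$ with $b\in[K]$ and $\lambda\in[0,3]$. The initial state is $(1,1,0)$. Put $u=4\gamma$. For a live state $s=(h,b,\lambda)$, define
\[
w(s,a)=1+\lambda\ip{v_b}{v_a}\mathbf 1\{a\ne b\}\in[1/2,3/2].
\]
Each $a^*\in[K]$ defines an MDP $\mathcal M_{a^*}$ with deterministic rewards. At levels $h<H$:
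\begin{itemize}
\item At $o_h$, every action pays $u$ and leads to $o_{h+1}$.
\item At a live state $s$, action $a^*$ pays $u\,w(s,a^*)$ and leads to $o_{h+1}$.
\item At a live state $s$, an action $a\ne a^*$ pays $0$. It leads to $o_{h+1}$ with probability $q$, and otherwise to $\big(h+1,a,w(s,a)/(1-q)\big)$.
\end{itemize}
At level $H$, the reward is $2u$ at the safe state and $u+u\,w(s,a)\ip{v_a}{v_{a^*}}$ at a live state. All rewards are nonnegative, and their total is at most $u(H+3/2)\le1$.

\emph{Values and gap.} We claim that at level $h$, for live $s$,
\begin{equation}\label{eq:qstar}
Q^*(o_h,a)=u(H-h+2),\qquad Q^*(s,a)=u(H-h+1)+u\,w(s,a)\ip{v_a}{v_{a^*}}.
\end{equation}
If~\eqref{eq:qstar} holds at a level, then all actions tie at its safe state. At its live states, $a^*$ beats every other action by at least $u(\frac12-\frac32\cdot\frac16)=\gamma$.

The claim holds at level $H$ by definition. Suppose it holds at level $h+1$. It follows at once for $o_h$ and for the action $a^*$. For $a\ne a^*$, the safe successor has value $u(H-h+1)$, and the live successor $s'$ has value
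\begin{equation}\label{eq:succ}
V^*(s')=u(H-h)+u\,w(s',a^*)=u(H-h+1)+\frac{u\,w(s,a)}{1-q}\ip{v_a}{v_{a^*}} .
\end{equation}
Averaging with probabilities $q$ and $1-q$ proves~\eqref{eq:qstar}, and with it Assumption~\ref{a:gap}.

\emph{Linearity.} Take $\theta_h=(1,v_{a^*})/\sqrt2$ and
\[
\phi(o_h,a)=\sqrt2\,u\,(H-h+2,\,0),\qquad\phi(s,a)=\sqrt2\,u\,\big(H-h+1,\,w(s,a)v_a\big).
\]
These features do not depend on $a^*$ and have norm at most $\sqrt2\,u(H+3/2)\le1$. So Assumption~\ref{a:lin} holds.

\emph{Variance.} Optimal actions have deterministic transitions. The only randomness in Assumption~\ref{a:var} is therefore the first transition after an action $a\ne a^*$. By~\eqref{eq:succ}, the variance is at most
\[
q(1-q)\Big(\frac{3u\eta}{2(1-q)}\Big)^2\le72q\eta^2\gamma^2\le\sigma^2 .
\]

\emph{Indistinguishability.} Let $\mathcal M_0$ treat every action at a live state of level $h<H$ by the rule for $a\neq a^*$, and pay $u$ at the live states of level $H$. Its safe states are unchanged. Fix an algorithm and an integer $T$ with $1\le T\le\frac18\min\{K/H,e^{q(H-1)}\}$. If there is no such $T$, the lemma is trivial.

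Draw $a^*$ uniformly, and couple the runs on $\mathcal M_{a^*}$ and $\mathcal M_0$. They agree until the learner plays $a^*$ at a live state or reaches a live state at level $H$. The run on $\mathcal M_0$ is independent of $a^*$. So one of these events occurs within $T$ episodes with probability at most
\[
TH/K+T(1-q)^{H-1}\le1/4.
\]
At the initial state, the policy output on $\mathcal M_0$ gives probability at least $1/2$ to at most two actions. One of them is $a^*$ with probability at most $2/K\le1/4$.

Hence, with probability at least $1/2$, the policy output on $\mathcal M_{a^*}$ starts with a suboptimal action more than half the time, and loses more than $\gamma/2$. For some fixed $a^*$ the algorithm thus succeeds with probability at most $1/2$. This proves $n(d,H,\gamma,\sigma)>T$.
\end{proof}

\end{document}
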